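# The Sample Complexity of Mobility-Aware Caching in D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobility-aware caching in device-to-device (D2D) networks is commonly designed by fitting independent Poisson processes to a contact trace. We ask how long the trace must be, and what it can guarantee when contacts are correlated. Files are Fountain coded, of equal size and of known popularity. The trace consists of independent, identically distributed deadline periods, and contacts within a period may be correlated arbitrarily. We first show that exact pairwise statistics are not enough: the optimal Poisson placement may offload almost nothing when almost everything could be offloaded. For divisible segments, we then give a one-pass algorithm whose expected data offloading ratio is within $\varepsilon$ of the optimum after $O(L\varepsilon^{-2}\log(1/\varepsilon))$ periods. Here $L$ is the peak-to-average upload load, which equals one when users meet in groups. The bound has no other dependence on the network, the library or the cache size, and $\Omega(L\varepsilon^{-2})$ periods are necessary for $L\ge3$ and small $\varepsilon$. With $K$ indivisible segments per file, the same trace yields a fraction $\alpha_K=1-K^Ke^{-K}/K!$ of the optimum, less $\varepsilon$. This constant is a sharp threshold. For group meetings, exceeding it can require a trace longer than every power of the logarithm of the number of users, even with unlimited computation.

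## I. Introduction

Caching at mobile devices lets a user collect a requested file from the people it meets, so that only the missing part crosses the cellular network. The best placement depends on who meets whom. An operator is never given this information. It has a finite record of past contacts, and must choose a placement for future ones.

Wang, Zhang, Song and Letaief [1] proposed a method for this task. They estimate one contact rate for each pair of users, treat the pairs as independent Poisson processes, and optimize the placement of Fountain-coded segments under that model. The method performs well on conference and campus traces, and they suggest that more data, better estimators and other features of mobility could improve it. However, people often meet in groups, so their contacts are dependent. Also, the number of rates grows quadratically with the number of users. In this paper, we remove the independence assumption and determine how much data the placement problem needs.

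### A. Related Works

Coded placement for a known topology was studied in FemtoCaching [2]. For known Poisson rates and limited transfer per contact, [1] proved NP-hardness and gave a greedy $\frac12$-approximation. Later works added random contact durations [3] and delivery costs [4]. Their analyses take the mobility model as given.

Online caching mainly treats the requests as unknown. Paschos *et al.* [5] obtained regret $O(\sqrt{\deg\cdot JCT})$ over $T$ requests, for $J$ caches of size $C$ and maximum degree $\deg$. A D2D version appears in [6], and mirror descent was applied to caching in [7]. We instead take the popularity as known and the mobility as unknown, and obtain a bound that contains neither the degree nor the cache size.

The constant $\alpha_K$ is known as the computational threshold of maximum multi-coverage [8], and our rounding analysis follows that work. Our matching lower bound is statistical and uses no complexity assumption. Its closest antecedent is the result of Briët, Dvir and Gopi [9] that slow uniform convergence of averages of smooth functions is equivalent to the existence of locally decodable codes. Our construction uses two-modulus vector families in the style of [10], [11], combined as in the private information retrieval scheme of Dvir and Gopi [12]. The new step turns them into a mobility law under which no learning rule beats random placement.

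Our algorithm is an exponentiated gradient method. Mixing in a fixed vector to bound the gradients comes from portfolio selection [13], and related control of large gradients appears in [14]. Restarts by doubling and averaging of iterates [15] are standard. The new ingredients are Lemmas 2 and 3, which remove the network and the library from the bound.

### B. Contributions

We assume equal file sizes and a known popularity common to all users. The main results are as follows.

- Pairwise contact statistics do not determine a good placement. Any rule based on them alone can lose nearly $\frac14$ of the requested traffic, and the optimal Poisson placement can lose nearly all of it (Proposition 1).
- For divisible segments and i.i.d. periods, $O(L\varepsilon^{-2}\log(1/\varepsilon))$ periods suffice to come within $\varepsilon$ of the optimum in expectation, where $L$ is the expected peak load (Corollary 1). This follows from a regret bound that holds for every sequence of contacts (Theorem 1). For $L\ge3$ and small $\varepsilon$, the trace length is optimal up to the logarithm (Theorem 2).
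- For $K$ indivisible segments per file and group meetings, $\alpha_K$ is exactly the largest fraction of the optimum that can be approached with a trace length independent of the network. Exceeding it takes superpolylogarithmically many periods in the worst case (Theorem 3).
- This threshold is caused by correlation. With independent pairs and unlimited computation, $\varepsilon^{-2}\ln(K+1)$ periods suffice to come within $\varepsilon$ of the integer optimum (Proposition 2).

### C. Organization

Section II describes the model. Section III presents the algorithm and its guarantees. Section IV establishes the limits of learning from a trace, and Section V concludes the paper. Several proofs are deferred to the Appendix.

## II. System Model and Problem Formulation

In this section, we keep the delivery model of [1] and replace its mobility model by an arbitrary one. We then formulate the learning problem and define the peak load.

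### A. User Mobility Model

The users form the set $\mathcal D=\{1,\dots,N_u\}$. A *period* is a time window whose length is the delivery deadline $T^d$. In one period, users $i$ and $j$ meet $M_{i,j}$ times, and each contact can carry $B_{i,j}$ segments from $j$ to $i$. The *contact pattern* of the period is the matrix $b$ with nonnegative integer entries $b_{i,j}=B_{i,j}M_{i,j}$ for $i\ne j$. We set $b_{i,i}=\infty$, since a user can read its own cache.

A *mobility law* is any probability distribution on contact patterns. Two classes will be of particular interest.

- *Independent pairs.* The variables $(b_{i,j},b_{j,i})$, $i<j$, are independent. This includes the Poisson model of [1].
- *Group meetings.* In each period the users are partitioned into groups. The entries $b_{i,j}$, $i\neq j$, are equal within a group and zero across groups. The partition may have any distribution.

### B. Caching Strategy and File Delivery Model

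The library $\mathcal F$ has $N_{file}$ files. File $f$ is requested with probability $p_f>0$ and can be recovered from any $K$ of its coded segments. Each cache holds $C$ segments, where $K$ and $C$ are positive integers.

A *placement* is a nonnegative real matrix $x$ with $\sum_f x_{j,f}\le C$ for every $j$. Real entries describe segments that can be divided further. An *integer placement*, as in [1], has integer entries. Entries above $K$ can be lowered to $K$ without loss.

The data offloading ratio under pattern $b$ is

$$E(x;b)=\sum_{f\in\mathcal F}p_f\,G(x_{\cdot,f};b),\qquad G(y;b)=\frac1{N_u}\sum_{i\in\mathcal D}\min\Big(1,\frac1K\sum_{j\in\mathcal D}\min(b_{i,j},y_j)\Big).\tag{1}$$

We use (1) for all nonnegative matrices. Both functions are concave and nondecreasing, take values in $[0,1]$, and vanish at zero. Hence, for $\delta>0$,

$$E\big(x/(1+\delta);b\big)\ge E(x;b)/(1+\delta)\ge E(x;b)-\delta.\tag{2}$$

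### C. Problem Formulation

For a mobility law, let $\bar E(x)=\mathbb E_b[E(x;b)]$. Denote its maximum over placements by $E^*$ and its maximum over integer placements by $E^*_{\mathbb N}\le E^*$.

A *trace* is a sequence of patterns $b^1,\dots,b^m$. Except in Theorem 1, they are drawn independently from one unknown law. A *rule* is a possibly randomized map from the trace to a placement $\hat x$. It knows $p$, $K$ and $C$. We ask how large $m$ must be for $\mathbb E[\bar E(\hat x)]$ to approach the optimum.

The following result explains why the rule must use more than the pairwise rates.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is a network with two mobility laws, the first having independent pairs, such that under both laws every pair meets according to a Poisson process of the same rate, and the following hold.*

1. *For one popularity distribution, every optimal placement for the first law offloads at most $\varepsilon$ under the second, whose optimum is at least $1-\varepsilon$.*
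2. *For another, every placement is at least $\frac14-\varepsilon$ below the optimum on average over the two laws.*

*Both statements also hold when only integer placements are allowed.*

*Proof.* See Appendix A. ∎

### D. The Peak Load

Suppose that storage were unlimited and that user $i$ spread the download of one file as evenly as its links allow. Its *water level* $t_i\in(0,K]$ is the unique solution of

$$\sum_{j}\min(b_{i,j},t_i)=K.\tag{3}$$

It would take the fraction $w_{i,j}=\min(b_{i,j},t_i)/K$ of the file from user $j$.

**Definition 1.** The *load* of user $j$ is $\ell_j(b)=\sum_i w_{i,j}$. The *peak load* of a trace is

$$L=\frac1{N_u}\sum_{j}\ \max_{1\le s\le m}\ell_j(b^s).$$

In every period, the loads are positive and their average is exactly one. Thus $L$ is a peak-to-average ratio. It is large only when the heavily loaded users change from period to period. In particular, $L=1$ for every static network, however irregular.

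**Lemma 1.** *For group meetings, $L=1$. If each user can upload at most $U$ files per period, i.e., $\sum_{i\ne j}b_{i,j}\le UK$, then $L\le U+1$. For independent pairs, $\mathbb E[L]\le2\ln m+2$.*

*Proof.* See Appendix B. ∎

## III. Trace-Driven Mobility-Aware Caching Algorithm

In this section, we give an algorithm that reads the trace once and fits no mobility model. We analyze it for real placements and then round its output.

### A. Caching Placement Algorithm

Each user $j$ keeps a probability vector $\theta_j$ on the files. A small share of its cache is always divided in proportion to the popularity, and the rest is divided according to $\theta_j$. The user raises the weight of a file when it meets users who are short of that file and could have received more of it.

**Algorithm 1** (parameter $0<\delta\le\frac12$)

1. Set $\theta_j=p$ and $\Lambda_j=0$ for every $j$.
2. For $s=1,\dots,m$, do the following.
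   - Set $z_{j,f}=C(\theta_{j,f}+\delta p_f)$ and $x^s=z/(1+\delta)$.
   - Read $b=b^s$. Call user $i$ *short of $f$* if $\sum_j\min(b_{i,j},z_{j,f})<K$. Compute
   $$I_{j,f}=\{i:\ i\text{ is short of }f\text{ and }z_{j,f}<b_{i,j}\},\qquad g_{j,f}=\frac{Cp_f}{K}|I_{j,f}|.\tag{4}$$
   - Every user with $\ell_j(b)>\Lambda_j$ *restarts*: it sets $\Lambda_j=2\ell_j(b)$ and $\theta_j=p$.
   - Every other user multiplies each $\theta_{j,f}$ by $\exp(\delta g_{j,f}/(2\Lambda_j))$ and normalizes $\theta_j$.
3. Output $\hat x=\frac1m\sum_s x^s$.

Each $x^s$ is a placement and depends only on the earlier periods. The algorithm does not need to know $L$.

### B. Performance Guarantee

The usual analysis of multiplicative updates has two terms. The first is a second moment of the gradients, which can grow with the number of contacts. The next lemma bounds it by the marginal value of the proportional share of the cache.

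**Lemma 2.** *Let $z_{j,f}\ge\delta Cp_f$ for all $j,f$, and define $g$ by (4). Then, for every nonnegative matrix $y$,*

$$E(y;b)-E(z;b)\le\frac1{N_uC}\sum_{j,f}g_{j,f}(y_{j,f}-z_{j,f}).\tag{5}$$

*Moreover, $g_{j,f}\le\ell_j(b)/\delta$ for all $j,f$, and for every file $f$,*

$$\sum_j\frac{z_{j,f}}{C}\cdot\frac{g_{j,f}^2}{\ell_j(b)}\le2p_f\sum_jg_{j,f}.\tag{6}$$

*Proof.* Fix $f$ and omit it from the subscripts. Let $J_i=\{j:z_j<b_{i,j}\}$. A user who is not short cannot gain when $z$ is replaced by $y$. A short user $i$ gains at most

$$\sum_j\big[\min(b_{i,j},y_j)-\min(b_{i,j},z_j)\big]\le\sum_{j\in J_i}(y_j-z_j)$$

segments. Summing over users and files gives (5).

If $i$ is short, then $\sum_j\min(b_{i,j},\delta Cp_f)<K$, so $t_i>\delta Cp_f$. For $i\in I_j$ we therefore have

$$Kw_{i,j}\ge\min(z_j,t_i)\ge\delta Cp_f.$$

Summing over $I_j$ gives $\ell_j\ge\delta g_j$.

By the Cauchy–Schwarz inequality,

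$$|I_j|^2\le\ell_j\sum_{i\in I_j}\frac1{w_{i,j}}\le\ell_j\sum_{i\in I_j}\frac K{\min(z_j,t_i)}.$$

With $a=Cp_f/K$, this yields

$$\sum_j\frac{z_j}C\cdot\frac{g_j^2}{\ell_j}\le p_fa\sum_{i\text{ short}}\ \sum_{j\in J_i}\Big(1+\frac{z_j}{t_i}\Big).\tag{7}$$

For a short user, (3) implies

$$\sum_{j\in J_i}z_j+\sum_{j\notin J_i}b_{i,j}<K\le|J_i|\,t_i+\sum_{j\notin J_i}b_{i,j}.$$

The inner sum in (7) is thus at most $2|J_i|$. Since $a\sum_{i\text{ short}}|J_i|=\sum_jg_j$, we obtain (6). ∎

The second term is the relative entropy between an optimal placement and the starting point, which can grow with the library. The next lemma shows that a placement close to the proportional one is always nearly as good.

**Lemma 3.** *For every placement $x$ and $0<\delta\le\frac12$, there are probability vectors $\theta_j^*$ with $\theta^*_{j,f}\le4\delta^{-3}p_f$ such that $E(C\theta^*;b)\ge E(x;b)-4\delta$ for every pattern $b$.*

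*Proof.* See Appendix C. ∎

**Theorem 1.** *For every sequence of patterns $b^1,\dots,b^m$ with peak load $L$, and every placement $x$, Algorithm 1 satisfies*

$$\frac1m\sum_{s}E(x^s;b^s)\ \ge\ \frac1m\sum_sE(x;b^s)-5\delta-\frac{43L\ln(1/\delta)}{\delta m}.\tag{8}$$

*Proof.* Take $\theta^*$ from Lemma 3. The relative entropy satisfies $D(\theta_j^*\|p)\le\ln(4\delta^{-3})\le5\ln(1/\delta)$. A superscript $s$ will denote the value used in period $s$.

Suppose that user $j$ does not restart in period $s$, and let $\eta=\delta/(2\Lambda_j)$. Then $\eta\le\delta/(2\ell_j(b^s))$, so $\eta g^s_{j,f}\le\frac12$ by Lemma 2. Using $e^v\le1+v+v^2$ on $[0,1]$, we get

$$D(\theta_j^*\|\theta_j^s)-D(\theta_j^*\|\theta_j^{s+1})=\eta\langle g_j^s,\theta_j^*\rangle-\ln\sum_f\theta^s_{j,f}e^{\eta g^s_{j,f}}\ge\eta\langle g_j^s,\theta_j^*-\theta_j^s\rangle-\eta^2\sum_f\theta_{j,f}^s(g_{j,f}^s)^2.$$

Divide by $\eta$ and sum over a maximal run of periods without a restart. The run begins at $\theta_j=p$, so the entropy terms add up to at most $10\Lambda_j\ln(1/\delta)/\delta$.

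In the restart period that precedes the run, $\langle g_j^s,\theta_j^*-\theta_j^s\rangle\le\ell_j(b^s)/\delta=\Lambda_j/(2\delta)$, with $\Lambda_j$ the new value. The first period is always a restart.

Successive values of $\Lambda_j$ at least double, and none exceeds $2\max_s\ell_j(b^s)$. Their sum is therefore at most $4\max_s\ell_j(b^s)$. Since $2+40\ln(1/\delta)\le43\ln(1/\delta)$, we obtain

$$\sum_{s,j}\langle g_j^s,\theta_j^*-\theta_j^s\rangle\le\frac{43N_uL\ln(1/\delta)}{\delta}+\frac\delta2\sum_{s,j,f}\frac{\theta^s_{j,f}(g^s_{j,f})^2}{\ell_j(b^s)}.$$

As $\theta^s_{j,f}\le z^s_{j,f}/C$, inequality (6) bounds the last term by $\delta\sum_{s,j}\langle g_j^s,p\rangle$. This is exactly the amount that the proportional share subtracts in (5):

$$\sum_s\big[E(C\theta^*;b^s)-E(z^s;b^s)\big]\le\frac1{N_u}\sum_{s,j}\langle g_j^s,\theta_j^*-\theta_j^s-\delta p\rangle\le\frac{43L\ln(1/\delta)}\delta.$$

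Lemma 3 and (2) now give (8). ∎

*Remark 1.* If the files have $\nu$ different sizes, define $\ell_j$ as the largest of the $\nu$ corresponding loads. Lemma 2 treats each file separately and still holds. In Appendix C, use $\delta/\nu$ in place of $\delta$ and treat each size separately. Then (8) holds with $\ln(\nu/\delta)$ in place of $\ln(1/\delta)$.

### C. Integer Placements

We round by systematic sampling, as in [16]. Each user $j$ independently draws $V_j$ uniformly from $[0,1)$ and sets

$$\hat X_{j,f}=\Big\lfloor V_j+\sum_{f'\le f}\hat x_{j,f'}\Big\rfloor-\Big\lfloor V_j+\sum_{f'<f}\hat x_{j,f'}\Big\rfloor.$$

This is an integer placement. Each entry has mean $\hat x_{j,f}$ and equals its floor or its ceiling. The following standard comparison is used both here and in Section IV.

**Lemma 4.** *Let $Y_l$ be independent nonnegative integer variables with means at most one, and let $Y_l'$ be independent Bernoulli variables with the same means. Then $\mathbb E\min(K,\sum_lY_l)\le\mathbb E\min(K,\sum_lY'_l)$.*

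*Proof.* A concave function satisfies $\varphi(v)\le\varphi(0)+v(\varphi(1)-\varphi(0))$ for every integer $v\ge0$, with equality at $0$ and $1$. Apply this to replace the variables one at a time. ∎

**Corollary 1.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon/10$. Suppose that the periods are i.i.d. and $m\ge860\,\mathbb E[L]\,\varepsilon^{-2}\ln(10/\varepsilon)$. Then*

$$\mathbb E[\bar E(\hat x)]\ge E^*-\varepsilon,\qquad\mathbb E[\bar E(\hat X)]\ge\alpha_KE^*-\varepsilon,\qquad\text{where }\ \alpha_K=1-\frac{K^Ke^{-K}}{K!}.$$

*Proof.* Since $x^s$ is independent of $b^s$, we have $\mathbb E[E(x^s;b^s)]=\mathbb E[\bar E(x^s)]$. The first claim follows by taking expectations in (8) and using the concavity of $\bar E$.

For the second, fix $\hat x$, $b$, $i$ and $f$. Each $b_{i,j}$ is an integer or infinite. Hence $S=\sum_j\min(b_{i,j},\hat X_{j,f})$ is a sum of independent Bernoulli variables, some of them constant, with mean $\mu=\sum_j\min(b_{i,j},\hat x_{j,f})$. Lemma 4 gives

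$$\mathbb E\min(K,S)\ge\mathbb E\min(K,\mathrm{Poi}(\mu)).$$

The right side has derivative $\Pr[\mathrm{Poi}(\mu)<K]$, so it is concave and increasing in $\mu$. It equals $0$ at $\mu=0$ and $\alpha_KK$ at $\mu=K$. It is therefore at least $\alpha_K\min(K,\mu)$, which gives $\mathbb E[\bar E(\hat X)]\ge\alpha_K\mathbb E[\bar E(\hat x)]$. ∎

By Lemma 1, $O(\varepsilon^{-2}\log(1/\varepsilon))$ periods suffice for all group-meeting laws, and for all laws with bounded upload capacity. For independent pairs with arbitrary rates, $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ periods suffice. The constants have not been optimized.

### D. Complexity Analysis

Suppose that a pattern has $Q$ nonzero entries. The water levels are found by sorting each row, and (4) takes two passes over these entries per file. The period thus costs $O(Q(N_{file}+\log N_u))$ operations. The algorithm never evaluates $\bar E$.

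## IV. Limits of Trace-Driven Caching

In this section, we show that neither guarantee of Corollary 1 can be substantially improved. The lower bounds apply to all rules, whatever their running time.

### A. Lower Bound on the Trace Length

**Theorem 2.** *For all integers $L\ge3$, $m\ge1$ and $K\ge1$, there are a network and a family of mobility laws, with symmetric patterns and all loads at most $L$, such that every rule using $m$ periods satisfies*

$$\mathbb E[\bar E(\hat x)]\le E^*_{\mathbb N}-\frac1{120}\min\Big(1,\sqrt{L/m}\Big)$$

*for some law in the family. This holds even if the rule outputs real placements.*

*Proof.* See Appendix D. ∎

Accuracy $\varepsilon<1/120$ therefore requires $m\ge L/(120\varepsilon)^2$.

### B. The Threshold for Integer Placements

The factor $\alpha_K$ arose from rounding, and one might expect an exhaustive search over integer placements to avoid it. The next theorem shows that the trace may not contain the information such a search needs.

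**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix integers $K,C,B\ge1$ and $\varepsilon>0$. For infinitely many $N_u$, there are a library of equally popular files and a family of group-meeting laws, with $b_{i,j}=B$ inside groups, such that:*

1. *every law in the family has $E^*_{\mathbb N}=1$;*
2. *every rule that outputs an integer placement $X$ from*
$$m\le\exp\Big(c\,\frac{(\ln\ln N_u)^2}{\ln\ln\ln N_u}\Big)\tag{9}$$
*periods has $\mathbb E[\bar E(X)]\le\alpha_K+\varepsilon$ for some law in the family.*

The right side of (9) grows faster than every power of $\ln N_u$. The construction has many types of period, each with its own secret. One placement serves all types perfectly, yet observing some types reveals nothing about the secrets of the others.

*1) The vector family.* Let $q$ be a large prime, and choose a prime $r$ with $q<r<2q$. Set

$$R=r^3,\qquad W=qr-1,\qquad h=W^{2r},\qquad\mathcal T=\{1,\dots,W\}^W.$$

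The words in $\mathcal T$ are the types.

**Lemma 5.** *There are vectors $a_\sigma,a'_\sigma\in\mathbb F_q^h$ and $u_\sigma,v_\sigma\in\mathbb F_R^h$, for $\sigma\in\mathcal T$, with $\langle a_\sigma,a'_\sigma\rangle=1$ and $\langle u_\sigma,v_\sigma\rangle=1$, such that for all $\sigma\ne\tau$,*

$$\langle a_\sigma,a'_\tau\rangle=0\quad\text{or}\quad\langle u_\sigma,v_\tau\rangle=0.$$

*Proof.* The Hamming distance $H(\sigma,\tau)=\sum_{l,k}\mathbf 1[\sigma_l=k]\,\mathbf 1[\tau_l\ne k]$ is an inner product of integer vectors of length $W^2$. Taking tensor powers and padding with zeros, we can write both $1-H^{q-1}$ and $1-H^{r-1}$ as inner products of length $h$, with one vector depending on $\sigma$ and the other on $\tau$. Reduce the first representation modulo $q$ and the second modulo $r$, viewing $\mathbb F_r$ as a subfield of $\mathbb F_R$.

Both products equal $1$ when $\sigma=\tau$. Otherwise $1\le H<qr$, so one of the primes does not divide $H$. The corresponding product vanishes by Fermat's little theorem. ∎

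*2) The mobility laws.* The users are the pairs $(\xi,\zeta)\in\mathbb F_R^h\times\mathbb F_q^h$. The elements of $\mathbb F_q^h$ also serve as *colors*. There are $C$ files of each color, so $N_{file}=Cq^h$. A law is specified by one secret function $\pi_\sigma:\mathbb F_R\to\mathbb F_q$ for each type $\sigma$.

To generate a period, choose $\tau\in\mathcal T$ uniformly. For $\xi\in\mathbb F_R^h$ and $\gamma\in\mathbb F_q$, define the *part*

$$P(\xi,\gamma)=\{(\xi,\zeta):\langle\zeta,a'_\tau\rangle=\gamma\},$$

which contains $q^{h-1}$ users. Split $\mathbb F_R^h$ into the lines with direction $v_\tau$. Put the $R$ points of each line in uniformly random order, and cut them into batches of $qK$ points, with fewer than $qK$ left over. A batch $\xi_1,\dots,\xi_{qK}$ forms the $q$ groups

$$\bigcup_{l=1}^{qK}P\big(\xi_l,\ \beta+l+\pi_\tau(\langle u_\tau,\xi_l\rangle)\big),\qquad\beta\in\mathbb F_q,\tag{10}$$

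where $l$ is added modulo $q$. These groups partition the users at the points of the batch. The users at leftover points join the group with $\beta=0$ in the first batch of their line.

*3) Proof of Theorem 3.* Give user $(\xi,\zeta)$ the color

$$\chi(\xi,\zeta)=\zeta-\sum_{\sigma\in\mathcal T}\pi_\sigma(\langle u_\sigma,\xi\rangle)\,a_\sigma,$$

and let it store one segment of each of the $C$ files of that color. In a period of type $\tau$,

$$\langle\chi(\xi,\zeta),a'_\tau\rangle=\langle\zeta,a'_\tau\rangle-\pi_\tau(\langle u_\tau,\xi\rangle)-\kappa,\qquad\kappa=\sum_{\sigma\ne\tau}\pi_\sigma(\langle u_\sigma,\xi\rangle)\langle a_\sigma,a'_\tau\rangle.$$

By Lemma 5, each term of $\kappa$ either vanishes or is constant along direction $v_\tau$. Thus $\kappa$ is constant on each line.

For fixed $\xi$, the map $\zeta\mapsto\chi(\xi,\zeta)$ is a bijection. Hence the $l$-th part in (10) contains exactly one user of each color $\chi$ with $\langle\chi,a'_\tau\rangle=\beta+l-\kappa$. As $l$ runs from $1$ to $qK$, every color occurs $K$ times. Every user can therefore collect $K$ segments of any file, taking at most one from each member of its group. This proves the first statement.

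For the second, draw the secrets independently and uniformly, generate the trace, and evaluate the output $X$ on a fresh period. The type $\tau$ of this period occurs in the trace with probability at most $m/|\mathcal T|$. Condition on all the types, suppose that $\tau$ is new, and condition also on $X$. Each period uses only the secret of its own type, so $\pi_\tau$ is still uniform.

The users in first batches and at leftover points form a fraction at most $2qK/R$ of all users. We bound their offloading ratio by one. Now fix a line, a later batch position and $\beta$. The points $\xi_l$ are uniformly random distinct points of the line. Since $\langle u_\tau,v_\tau\rangle=1$, the values $\langle u_\tau,\xi_l\rangle$ are distinct, so their images under $\pi_\tau$ are independent and uniform. Consequently, the $qK$ parts in (10) are within total variation distance $(qK)^2/R$ of $qK$ independent uniform draws from the $qR$ parts of the line.

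Let $y_f$ be the mean number of segments of file $f$ that $X$ stores in a uniform part of the line. The cache constraint gives

$$\sum_fy_f\le Cq^{h-1}=N_{file}/q.$$

The number of segments in a part is an integer. By Lemma 4, the expected fraction of file $f$ available in $qK$ independent parts is at most

$$\psi(y_f),\qquad\psi(y)=\frac1K\,\mathbb E\min\big(K,\mathrm{Bin}(qK,\min(y,1))\big).$$

For $y_f>1$ this is trivial, since $\psi(y_f)=1$. On $[0,1]$, the function $\psi$ is a Bernstein polynomial of a concave nondecreasing function. It is therefore concave and nondecreasing on $[0,\infty)$. By Jensen's inequality, the average over files is at most $\psi(1/q)$. Altogether,

$$\mathbb E[\bar E(X)]\le\psi(1/q)+\frac m{|\mathcal T|}+\frac{2qK+(qK)^2}R.\tag{11}$$

This holds on average over the secrets, and hence for some choice of them.

As $q\to\infty$, the law $\mathrm{Bin}(qK,1/q)$ tends to $\mathrm{Poi}(K)$, so $\psi(1/q)\to\alpha_K$. The last term of (11) tends to zero because $R>q^3$. Finally, $N_u=(qR)^h$ gives $\ln\ln N_u=\Theta(q\ln q)$, while

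$$\ln|\mathcal T|=W\ln W=\Theta(q^2\ln q)=\Theta\Big(\frac{(\ln\ln N_u)^2}{\ln\ln\ln N_u}\Big).$$

For small enough $c$, condition (9) implies $m\le|\mathcal T|^{1/2}$, so the middle term also tends to zero. ∎

Together with Corollary 1 and Lemma 1, this determines the threshold.

**Corollary 2.** *Fix $K$ and $\alpha\in[0,1]$. The following holds if and only if $\alpha\le\alpha_K$: for every $\varepsilon>0$, there are a trace length $m$ and a rule that outputs an integer placement $X$ with $\mathbb E[\bar E(X)]\ge\alpha E^*_{\mathbb N}-\varepsilon$, for all networks, libraries, cache sizes and group-meeting laws.*

*Remark 2.* The library and the groups in Theorem 3 grow with $N_u$. They can be kept bounded at the cost of a weaker bound. For any set $\mathcal T$ of $k$ types, take $a_\sigma=a'_\sigma=1\in\mathbb F_q$, and let $u_\sigma=v_\sigma$ be the unit vectors of $\mathbb F_R^k$. The proof of (11) is unchanged. With $q$ fixed in terms of $K$ and $\varepsilon$, it shows that exceeding $\alpha_K+\varepsilon$ still needs $\Omega(\log N_u)$ periods.

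### C. Independent Pairs

The threshold cannot be observed in the model of [1].

**Proposition 2.** *For independent pairs, any integer placement $X$ that maximizes $\sum_sE(X;b^s)$ satisfies $\mathbb E[\bar E(X)]\ge E^*_{\mathbb N}-\sqrt{\ln(K+1)/m}$.*

*Proof.* See Appendix E. ∎

Its proof shows that a trace of fixed length evaluates all integer placements without substantial overestimation. By Theorem 3, this fails for group meetings. Algorithm 1 nevertheless finds a nearly optimal real placement in that case.

## V. Conclusions

We studied how much mobility data D2D caching needs, for equal-size files of known popularity and i.i.d. periods. With divisible segments, the worst-case trace length is of order $L/\varepsilon^2$, up to a factor $\log(1/\varepsilon)$, for $L\ge3$ and small $\varepsilon$. It depends on how the upload load fluctuates, and not otherwise on the size of the system. With indivisible segments and group meetings, a trace of network-independent length guarantees the fraction $\alpha_K$ and no more. Since $1-\alpha_K\sim(2\pi K)^{-1/2}$, finer Fountain coding can replace mobility data. It remains open whether the factor $\log(1/\varepsilon)$ is needed, and whether exceeding $\alpha_K$ can require a trace length polynomial in $N_u$.

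## Appendix

Appendices B and E use Finner's inequality [17] in the following form. If $h_1,\dots,h_k$ are nonnegative functions of independent random variables, and each variable enters at most two of them, then

$$\mathbb E\prod_lh_l\le\prod_l\big(\mathbb E h_l^2\big)^{1/2}.\tag{12}$$

### A. Proof of Proposition 1

Let $d$ be large, $N_u=d^2+1$ and $K=C=B_{i,j}=d+1$. File 1 has popularity $\rho$, and $d$ further files have popularity $(1-\rho)/d$ each. Choose $\lambda$ with $1-e^{-\lambda T^d}=1/d$. Under the first law, the pairs follow independent Poisson processes of rate $\lambda$. Under the second, all pairs share one such process.

Let $\vartheta$ be the fraction of the total cache capacity that a placement $x$ gives to file 1. Under the first law, each cache is reached by $d+1$ users on average, including its owner. Hence

$$\bar E_1(x)\le\rho+(1-\rho)(1-\vartheta)(1+1/d)\le1-(1-\rho)\vartheta+1/d.$$

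The number of caches that a user reaches has mean $d+1$ and variance at most $d$. Storing one segment of every file in every cache therefore achieves at least $1-d^{-1/2}$.

Under the second law, every user is alone with probability $1-1/d$, so

$$\bar E_2(x)\le\rho\vartheta+2/d.$$

Storing file 1 everywhere achieves $\rho$. Both comparison placements are integer.

For $\rho=1-\varepsilon$, an optimal placement for the first law has $\vartheta\le2/(\varepsilon\sqrt d)$. This gives the first statement for large $d$. For $\rho=\frac12$, the gaps to the two optima add up to at least $\frac12-4d^{-1/2}$, which gives the second. ∎

### B. Proof of Lemma 1

The members of a group have the same water level, so $w_{i,j}=w_{j,i}$ and $\ell_j=\sum_iw_{j,i}=1$. Under the upload limit, $\ell_j\le w_{j,j}+\sum_{i\ne j}b_{i,j}/K\le1+U$.

For independent pairs, $w_{i,j}\in[0,1]$ is a function of row $i$ of $b$, and each pair enters two rows. By (12) and the bound $e^w\le1+(e-1)w$ on $[0,1]$,

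$$\mathbb Ee^{\ell_j/2}\le\prod_i(\mathbb Ee^{w_{i,j}})^{1/2}\le e^{(e-1)\mathbb E[\ell_j]/2}.$$

Jensen's inequality then gives

$$\mathbb E\max_s\ell_j(b^s)\le2\ln\big(m\,\mathbb Ee^{\ell_j/2}\big)\le2\ln m+(e-1)\mathbb E[\ell_j].$$

The claim follows by averaging over $j$. ∎

### C. Proof of Lemma 3

Divide the files into classes according to which interval $((1+\delta)^{-k-1},(1+\delta)^{-k}]$ contains $p_f$. In each cache, replace $x_{j,f}$ by its average $\bar x_{j,f}$ over the class of $f$. By concavity of $G$, the unweighted sum of $G$ over a class does not decrease. Popularities within a class differ by a factor of at most $1+\delta$. Hence $E(\bar x;b)\ge E(x;b)-\delta$.

Let $A=3\delta^{-3}$, and define

$$y_{j,f}=\min(\bar x_{j,f},ACp_f)+\delta Cp_f.$$

Call $(j,f)$ *capped* if $\bar x_{j,f}>ACp_f$. We claim that $E(y;b)\ge E(\bar x;b)-2\delta$.

Fix $b$ and a user $i$ with water level $t$. Let $\Delta_f\le1$ be the fraction of file $f$ that $i$ loses when $\bar x$ is replaced by $y$. Only capped entries can decrease, so

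$$\Delta_f\le\frac1K\sum_{j:\,(j,f)\text{ capped}}\min(b_{i,j},\bar x_{j,f}).\tag{13}$$

We bound $\sum_fp_f\Delta_f$ over three ranges of popularity.

*Files with $Cp_f\ge t/\delta$.* Here $y_{j,f}\ge t$ for all $j$. By (3), user $i$ recovers the whole file, and $\Delta_f\le0$.

*Files with $\delta t<Cp_f<t/\delta$.* These lie in at most

$$2+\frac{2\ln(1/\delta)}{\ln(1+\delta)}\le\frac2{\delta^2}$$

classes, where we used $\ln(1+\delta)\ge2\delta/3$ and $\ln(1/\delta)\le1/(2\delta)$. A class causes a loss only if it contains a capped entry $(j,f)$. If such a class has $n$ files, then $ACp_f<\bar x_{j,f}\le C/n$. Its total popularity is thus at most $(1+\delta)/A\le3/(2A)$. The loss from this range is at most $3/(A\delta^2)=\delta$.

*Files with $Cp_f\le\delta t$.* Fix $j$. The files capped at $j$ have total popularity at most $1/A\le\delta$, by the cache constraint. Also, the sum of $p_f\bar x_{j,f}$ over this range is at most $\delta t$. Therefore, over the files of this range that are capped at $j$,

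$$\sum_fp_f\min(b_{i,j},\bar x_{j,f})\le\delta\min(b_{i,j},t).$$

Summing over $j$ and using (3) and (13) bounds the loss from this range by $\delta$. This proves the claim.

Each row of $y$ sums to at most $(1+\delta)C$. Set $\theta_j^*=y_j/((1+\delta)C)+c_jp$, where $c_j\in[0,1]$ makes $\theta_j^*$ a probability vector. Then $\theta^*_{j,f}\le(A+1)p_f\le4\delta^{-3}p_f$. By (2) and monotonicity,

$$E(C\theta^*;b)\ge E(y;b)-\delta\ge E(x;b)-4\delta.\qquad∎$$

### D. Proof of Theorem 2

We use Assouad's method [18]. Let $d$ be large and $C=K$. There are $d$ *hot* files of popularity $3/(4d)$ and $d$ *cold* files of popularity $1/(4d)$. The users form $L$ teams, each with $d$ users on a left side and $d$ on a right side. Put $J=L-2$ and $\Delta=\min(\frac12,\sqrt{J/(8m)})$. A law is indexed by $\sigma\in\{-1,1\}^J$.

In each period, a uniformly random team $k\in\{1,\dots,J\}$ is *on duty*. With probability $\omega_k=(1+\sigma_k\Delta)/2$ the period is *thin*, and each member of team $k$ meets all off-duty users on its own side. Otherwise the period is *thick*, and each member meets all off-duty users. There are no other contacts, and each contact carries $K$ segments in both directions.

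In a thick period, $w_{i,j}\le1/(2d)$ and there are $2dL$ users. In a thin period, $w_{i,j}\le1/d$ and only the $dL$ users on the side of $j$ contribute to $\ell_j$. All loads are therefore at most $L$.

For a placement $x$, let $\vartheta_k$ be the fraction of the capacity of team $k$ given to hot files, and let $u_k=\max(0,2\vartheta_k-1)$. An off-duty user's own cache contributes at most $1/d$ to its offloading ratio. Apart from this, the average ratio of the off-duty users is at most

$$\tfrac34\vartheta_k+\tfrac14(1-\vartheta_k)\le\tfrac12+\tfrac{u_k}4\quad\text{(thin)},\qquad\tfrac34+\tfrac14\min(1,2-2\vartheta_k)=1-\tfrac{u_k}4\quad\text{(thick)}.$$

The mean of these two bounds is $1-\omega_k/2+u_k\sigma_k\Delta/4$.

A whole-file placement attains this value with $u_k=\mathbf 1[\sigma_k=1]$. If $\sigma_k=1$, each side of team $k$ stores the $d$ hot files. Otherwise, its left side stores the hot files and its right side the cold files. Of the last two teams, one stores the hot files on both sides and the other the cold files on both sides. On-duty users then recover every file. Off-duty users form a fraction $(L-1)/L\ge\frac23$ of the network, so

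$$E^*_{\mathbb N}-\bar E(x)\ge\frac{\Delta}{6J}\sum_{k=1}^J\big|u_k-\mathbf 1[\sigma_k=1]\big|-\frac1d.\tag{14}$$

If two laws differ only in $\sigma_k$, the relative entropy between their traces is

$$\frac mJ\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{4m\Delta^2}J\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. For uniform $\sigma$ and any rule, each term of the sum in (14) thus has mean at least $\frac14$. Some law therefore has an expected gap of at least $\Delta/24-1/d$. Since $J\ge L/3$, we have $\Delta\ge24^{-1/2}\min(1,\sqrt{L/m})$. As $24^{3/2}<120$, the theorem follows for large $d$. ∎

### E. Proof of Proposition 2

For $y\in\{0,\dots,K\}^{N_u}$, let

$$Z_y=N_u\sum_s\big(G(y;b^s)-\mathbb E_bG(y;b)\big).$$

This is a sum of $mN_u$ centered terms, each lying in an interval of length one. Each pair in each period enters two of them. By (12) and Hoeffding's lemma, $\mathbb Ee^{\lambda Z_y}\le e^{mN_u\lambda^2/4}$. Hence

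$$\mathbb E\max_yZ_y\le\min_{\lambda>0}\Big(\frac{N_u\ln(K+1)}\lambda+\frac{mN_u\lambda}4\Big)=N_u\sqrt{m\ln(K+1)}.$$

Let $X^*$ be an optimal integer placement. By (1) and $\sum_fp_f=1$,

$$\bar E(X)\ge\frac1m\sum_sE(X;b^s)-\frac{\max_yZ_y}{mN_u}\ge\frac1m\sum_sE(X^*;b^s)-\frac{\max_yZ_y}{mN_u}.$$

Taking expectations completes the proof. ∎
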